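# A Square Law for the Depth of Nonexpansive Hypergraph Diffusion Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Hypergraph diffusion can be unrolled into a neural network in two ways. Gradient descent gives networks such as ED-HNN, in which each node pools its incoming messages, here by averaging. ADMM gives networks that keep a state for each node–hyperedge pair and reflect it about that average. This work determines how much depth the second design saves, for arbitrary nonlinear hyperedge operators that are 1-Lipschitz and fix the origin. At any fixed relative $\ell_2$ error, every averaging network of depth $T$ is simulated by a reflecting network of depth $O(\sqrt T)$. Conversely, every reflecting network of depth $T$ is simulated by an averaging network of depth $O(T^2)$. Both simulations are explicit and hold on all hypergraphs and inputs at once. They multiply the width and the work per layer by $O(T)$. We further show that, up to a fixed change in the error, both depths are determined by the least latent energy of an implicit model for the task. For finite tasks this energy has an exact dual description by Dirichlet energies. We use these results to find the order of the optimal depth for clique-expansion diffusion and for a neighborhood encoding task.

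## 1 Introduction

Hypergraph diffusion propagates node features by minimizing a sum of node and hyperedge potentials. Wang et al. (2023) observed that its solvers repeatedly apply permutation-equivariant operators to the hyperedges. Their network ED-HNN learns these operators from data.

They derived the operators from two solvers, gradient descent (GD) and the alternating direction method of multipliers (ADMM), but their architecture matches only GD. ADMM stores a variable on every node–hyperedge pair, and ED-HNN discards it. They left networks that track this variable for future study, together with implicit models defined by an equilibrium. This raises a basic question: what do these three designs gain over one another once the operators are learned?

For linear problems a square-root gain is familiar. Chebyshev polynomials compress $T$ steps of a reversible random walk into about $\sqrt T$ steps (Carne, 1985), and ADMM has a similar advantage over GD on quadratic consensus (França & Bento, 2017). These arguments diagonalize one fixed matrix. A learned network is nonlinear, may change from layer to layer, and need not minimize any objective.

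In this work, we show that the square root survives in this generality, and that it is also the largest possible gain. We assume that the hyperedge operators are 1-Lipschitz and fix the origin, as the proximal maps of the usual convex potentials do. We call a network *averaging* if its nodes return the mean of their messages, and *reflecting* if they use the ADMM reflection. Our contributions are as follows.

- **A square law.** At any fixed relative error, averaging depth $T$ converts to reflecting depth $O(\sqrt T)$, and reflecting depth $T$ converts to averaging depth $O(T^2)$ (Theorem 1 and Corollary 2). The constants do not depend on the hypergraph, the feature dimension or the operators. The exponential rate in the first conversion is optimal.
- **A characterization of depth.** Let $\Gamma$ be the least latent energy of an implicit model for a task. Up to a fixed change in the error, the optimal reflecting depth has order $1+\Gamma$ and the optimal averaging depth has order $1+\Gamma^2$ (Theorem 6). For finite tasks, every lower bound on $\Gamma$ can be proved by comparing Dirichlet energies (Theorem 7).
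- **Tight examples.** At small fixed error, clique-expansion diffusion of strength $\kappa$ takes $\Theta(\kappa)$ averaging layers or $\Theta(\sqrt\kappa)$ reflecting layers. A one-hop encoding task at a node of degree $D$ takes $\Theta(D)$ or $\Theta(\sqrt D)$ layers. The lower bounds hold at every width.

Depth here means the number of message passing rounds. The simulations increase width and local work, so we claim no saving in total arithmetic. We also make no claim about training.

## 2 Preliminaries: Hypergraphs and Diffusion Networks

**Definition 1 (Signals).** Let $\mathcal G=(\mathcal V,\mathcal E)$ be a finite hypergraph with degrees $d_v\ge1$. An *incidence* is a pair $(v,e)$ with $v\in e$. A *signal* $Q$ with $p$ channels assigns $q_{v,e}\in\mathbb R^p$ to each incidence. We write $Q_e=(q_{v,e})_{v\in e}$ and $\|Q\|^2=\sum_{(v,e)}\|q_{v,e}\|^2$. Define
$$(PQ)_{v,e}=\frac1{d_v}\sum_{e'\ni v}q_{v,e'},\qquad R=2P-I .$$

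The map $P$ is an orthogonal projection, $R$ is an isometry, $R^2=I$ and $PR=P$. A *node signal* is a signal $X$ with $PX=X$. It holds one vector $x_v$ per node, and $\|X\|^2=\sum_v d_v\|x_v\|^2$.

**Definition 2 (Diffusion operators).** An *operator* $\psi$ consists of one map $(\mathbb R^p)^k\to(\mathbb R^{p'})^k$ for each hyperedge size $k$. Each map is permutation-equivariant, 1-Lipschitz in the Euclidean norm, and sends $0$ to $0$. The operator acts on a signal separately on each hyperedge.

**Definition 3 (Networks).** Fix $M\in\{P,R\}$ and operators $\psi_1,\dots,\psi_T$. Given a node signal $X$, set $S_0=X$, let $K_0$ be empty, and compute
$$(Z_t,K_t)=\psi_t(S_{t-1},K_{t-1}),\qquad S_t=MZ_t,\qquad t=1,\dots,T. \tag{1}$$
The output is $PZ_T$. The network is *averaging* if $M=P$ and *reflecting* if $M=R$. Its *depth* is $T$. Its *width* is the largest number of channels in $X$ or in any $(Z_t,K_t)$.

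Thus $Z_t$ is sent to the nodes, $S_t$ is their reply, and $K_t$ is optional private memory. An averaging network without private memory stores only node states. Its layer is that of ED-HNN with mean aggregation and a nonexpansive hyperedge operator. Our lower bounds allow private memory, while our constructions never use it.

Every network is nonexpansive and fixes $0$. We write
$$Z_t=\Psi_t(S_0,\dots,S_{t-1})$$
for the message that a hyperedge sends after receiving arbitrary inputs $S_0,\dots,S_{t-1}$.

**Example 1 (GD and ADMM).** Let $g$ be a finite, convex, permutation-invariant potential that is minimized at $0$. Hypergraph diffusion with degree-weighted quadratic node potentials is
$$\min_{H=PH}\ \tfrac12\|H-X\|^2+\sum_{e\in\mathcal E}g(H_e). \tag{2}$$

- If $\nabla g$ is Lipschitz, a degree-normalized GD step is $H\leftarrow P[(1-\eta)\psi(H)+\eta X]$, where $\psi=I-\frac{\eta}{1-\eta}\nabla g$. For small $\eta$, the map $\psi$ is an operator. By Lemma 5 below, GD started at $0$ is then an averaging network.
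- Without its node potential, the ADMM step of Wang et al. is $Q\leftarrow\frac12\big(Q+\psi(RQ)\big)$, where $\psi=2\,\mathrm{prox}_{\eta g}-I$. This is a reflecting layer with $Z=K=Q/\sqrt2$.

**Definition 4 (Tasks).** A *task* is a finite or infinite set of triples $(\mathcal G,X,Y)$, where $X\ne0$ and $Y$ are node signals with fixed numbers of channels. A network has *error* $\epsilon$ if its output is within $\epsilon\|X\|$ of $Y$ on every triple. We write $T^{A}_\epsilon$ and $T^{R}_\epsilon$ for the least depths of averaging and reflecting networks with error $\epsilon$. They may be infinite.

## 3 The Square Law for Diffusion Networks

In Sec. 3.1 we state the two simulations, and in Sec. 3.2 we build them. In Sec. 3.3 we characterize depth through implicit models. Sec. 3.4 discusses earlier work. Proofs are in Appendix A.

### 3.1 Exchanging Averaging and Reflection

**Theorem 1.** Let $\vartheta>0$, and let $T,N\ge1$ be integers.

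(a) For every averaging network $\mathcal A$ of depth $T$, there is a reflecting network $\mathcal R$ of depth $N$ with
$$\big\|\mathcal R(X)-(\cosh\vartheta)^{-T}\mathcal A(X)\big\|\le e^{-\vartheta N}\|X\| .$$

(b) For every reflecting network $\mathcal R$ of depth $T$, there is an averaging network $\mathcal A$ of depth $N$ with
$$\big\|\mathcal A(X)-e^{-\vartheta T}\mathcal R(X)\big\|\le(\cosh\vartheta)^{-N}\|X\| .$$

Both bounds hold for all hypergraphs and all $X$. If the given network has width $p$, the new one has width at most $(T+2)p$. Each of its layers calls each given operator once.

The two statements exchange $e^{\vartheta}$ and $\cosh\vartheta$. Their logarithms have orders $\vartheta$ and $\vartheta^2$ for small $\vartheta$, which gives the square law.

**Corollary 2 (Square law).** Let $0<\delta<1$. The following simulations have error at most $\delta\|X\|$ on all hypergraphs and inputs.

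1. Averaging depth $T$ is simulated by reflecting depth $\lceil\sqrt{T/\delta}\,\ln(2/\delta)\rceil$.
2. Reflecting depth $T$ is simulated by averaging depth $\lceil12(T/\delta)^2\ln(2/\delta)\rceil$.
3. If the final output may be multiplied by a scalar, the depth in item 1 can be taken to be $\lceil\sqrt{2T\ln(1/\delta)}\rceil$.

In particular, every task satisfies $T^R_{\epsilon+\delta}=O_\delta\big(\sqrt{T^A_\epsilon}\big)$ and $T^A_{\epsilon+\delta}=O_\delta\big((T^R_\epsilon)^2\big)$.

Item 3 has the same form as the classical degree bound for approximating $x^T$ on $[-1,1]$ (Sachdeva & Vishnoi, 2014). Indeed, the rate in Theorem 1(a) cannot be improved even for linear networks.

**Proposition 3.** Fix $\vartheta,\lambda,C>0$. Suppose that for all $T$ and $N$, every linear averaging network $\mathcal A$ of depth $T$ has a reflecting network $\mathcal R$ of depth $N$ with $\|\mathcal R(X)-\lambda^T\mathcal A(X)\|\le Ce^{-\vartheta N}\|X\|$ on all hypergraphs and inputs. Then $\lambda\le1/\cosh\vartheta$.

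Theorem 1 also constrains networks whose operators are not nonexpansive. Below, distinct nodes that share a hyperedge are at distance one.

**Corollary 4.** Let $\mathcal A$ be given by (1) with $M=P$, where $\psi_t$ is any $L_t$-Lipschitz hyperedge map. Suppose $X$ and $X'$ differ only on a node set $F$. On the nodes at distance greater than $N\ge1$ from $F$, the signal $\mathcal A(X)-\mathcal A(X')$ has norm at most
$$L_1\cdots L_T\; e^{-N^2/(2T)}\,\|X-X'\| .$$

To carry a constant fraction of a perturbation over a distance proportional to its depth, such a network needs an exponentially large product $L_1\cdots L_T$.

### 3.2 Building the Simulations

Both simulations iterate a contraction whose fixed point contains the entire run of the given network. The next lemma turns such an iteration into a network. Lowercase letters denote differences between two evaluations on one hyperedge.

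**Lemma 5.** Let $0<\lambda<1$ and $M\in\{P,R\}$. Let $B'=\Phi(X,B)$ be an equivariant hyperedge map with $\Phi(0,0)=0$ and
$$\|b'\|^2\le\lambda\|b\|^2+(1-\lambda)\|x\|^2 . \tag{3}$$
Set $B^0=0$ and $B^n=M\Phi(X,B^{n-1})$. Then $X\mapsto PB^N$ is a depth-$N$ network of type $M$ without private memory. The iteration has a unique fixed point $B^*$, and $\|B^N-B^*\|\le\lambda^{N/2}\|X\|$.

We use the constants
$$\alpha=\tanh\vartheta,\qquad a=1-\alpha^2=(\cosh\vartheta)^{-2},\qquad r=\frac{1-\alpha}{1+\alpha}=e^{-2\vartheta}.$$

> **Algorithm 1: One reflecting layer that simulates an averaging network**
>
> **State:** signals $Q_1,\dots,Q_T,Y$, initially zero.
>
> 1. On each hyperedge, set $H_0=X$. For $t=1,\dots,T$, compute $Z_t=\Psi_t(H_0,\dots,H_{t-1})$, then $H_t=(Q_t+Z_t)/(1+\alpha)$ and $U_t=Z_t-H_t$.
> 2. Set $Q_t'=\alpha H_t+U_t$ and $Y'=rY+(1-r)H_T$.
> 3. Replace the state by $R(Q'_1,\dots,Q'_T,Y')$.

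> **Algorithm 2: One averaging layer that simulates a reflecting network**
>
> **State:** node signals $H_1,\dots,H_T,Y$, initially zero.
>
> 1. On each hyperedge, set $S_0=X$. For $t=1,\dots,T$, compute $Z_t=\Psi_t(S_0,\dots,S_{t-1})$, then $U_t=Z_t-H_t$ and $S_t=H_t-U_t$.
> 2. Set $H_t'=H_t+\alpha U_t$ and $Y'=aY+(1-a)S_T$.
> 3. Replace the state by $P(H'_1,\dots,H'_T,Y')$.

In Algorithm 1, each hyperedge runs all $T$ layers alone, and one round of communication corrects the whole run. In Algorithm 2, each hyperedge rebuilds its incidence states from guesses stored at its nodes. Both analyses rest on one identity:
$$\|\alpha h+u\|^2-r\|\alpha h-u\|^2=(1-r)\big(\|h+u\|^2-a\|h\|^2\big). \tag{4}$$
It follows by expanding the squares and using $\alpha(1+r)=1-r$. It takes the place of the spectral argument used for linear maps.

### 3.3 Implicit Models and the Depth of a Task

The square law relates the two depths but does not say how large they are. An implicit model supplies that answer.

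**Definition 5 (Latent energy).** An *implicit model* is an operator $\psi$ with two input blocks and two output blocks. An *equilibrium* at $X$ is a signal $Q$ such that
$$\psi(X,Q)=(\hat Y,RQ)$$
for a node signal $\hat Y$, called the output. The *latent energy* $\Gamma_\epsilon$ of a task is the infimum of all $\gamma$ with the following property: some implicit model has, on every triple, an equilibrium with $\|Q\|^2\le\gamma\|X\|^2$ and $\|\hat Y-Y\|\le\epsilon\|X\|$.

All equilibria at $X$ have the same output, since $\psi$ is nonexpansive and $R$ is an isometry.

**Theorem 6.** For every task, every $\epsilon\ge0$ and every $\delta>0$,
$$\Gamma_\epsilon\le T^R_\epsilon,\qquad T^R_{\epsilon+\delta}\le\Gamma_\epsilon/\delta^2+1,$$
$$\Gamma_\epsilon^2\le T^A_\epsilon,\qquad T^A_{\epsilon+\delta}\le\Gamma_\epsilon^2/\delta^4+1 .$$
Each network in the upper bounds repeats one operator, apart from scalar rescalings and a running average of its outputs.

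So an implicit model can outperform all shallow networks only if its latent state is large.

We next describe $\Gamma$ without reference to operators. A *listing* $\ell$ of length $k$ is an ordering of the incidences of a size-$k$ hyperedge in some triple, and $Q_\ell$ is the corresponding tuple. We also allow a *null listing* of each length, on which every signal is zero.

For a finite task, regard signals as living on the disjoint union of its hypergraphs. A *matching Laplacian* is a symmetric matrix $L$ on the incidences, acting on each channel, whose Dirichlet energy is
$$\langle Q,LQ\rangle=\sum_{\ell,\ell'}w_{\ell\ell'}\|Q_\ell-Q_{\ell'}\|^2,\qquad w\ge0 .$$
The sum runs over pairs of listings of equal length. No operator can increase this energy, so any increase must happen at the nodes.

**Theorem 7.** For a finite task $\{(\mathcal G_j,X_j,Y_j)\}_j$,
$$\Gamma_0=\sup\big\{\langle Y,LY\rangle-\langle X,LX\rangle:\ L-RLR\preceq\Pi\big\}. \tag{5}$$
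Here $L$ ranges over matching Laplacians. The matrix $\Pi$ ranges over diagonal matrices equal to $\pi_j\ge0$ on $\mathcal G_j$, with $\sum_j\pi_j\|X_j\|^2=1$. For $\epsilon>0$, the value $\Gamma_\epsilon$ is the infimum of (5) over replacements of $Y$ by node signals with error at most $\epsilon$.

### 3.4 Related Works: Incidence States and Square-Root Speedups

**Incidence states.** Zheng & Worring (2024) build hypergraph networks with a representation on each incidence. Rohatgi et al. (2024) separate edge states from node states on particular tasks under memory constraints. Our comparison constrains Lipschitz constants instead, and it applies to every task.

**Acceleration.** Besides the linear results in Sec. 1, the closest precedent for Theorem 1(a) is the quantum fast-forwarding of reversible Markov chains (Apers & Sarlette, 2019). It uses the reflection-based walk of Szegedy (2004). Corollary 4 is a nonlinear form of the Varopoulos–Carne bound (Carne, 1985). ProxSkip (Mishchenko et al., 2022) uses local work to save a square root in communication when minimizing a strongly convex function. Theorem 1 reproduces the output of an arbitrary finite run, with no objective. Exchanging whole time histories between subsystems is the idea of waveform relaxation (Lelarasmee et al., 1982). The combinations $\alpha H\pm U$ play the role of its Robin transmission conditions (Gander & Halpern, 2007). To our knowledge, a two-way simulation for arbitrary nonexpansive layers is new.

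**Quantum query complexity.** Sec. 3.3 borrows from the adversary bound (Lee et al., 2011). Spreading the cost of a latent state over many copies of the input is the catalyst argument of Belovs & Yolcu (2023) and Belovs et al. (2024). The reflecting half of Theorem 6 and the duality in Theorem 7 are nonlinear counterparts of that theory. The averaging half, in which the same quantity appears squared, is the additional ingredient.

**Lipschitz networks.** Goujon (2026) and Murari et al. (2026) show that norm-constrained networks approximate all Euclidean 1-Lipschitz maps on compact sets. This supports treating the hyperedge operator as arbitrary. Our proofs do not use these results.

## 4 Applications

### 4.1 Solving Hypergraph Diffusion

**Proposition 8.** Let $\kappa>0$, and let $g$ be a finite, convex, permutation-invariant potential for each hyperedge size. Suppose that $\|S\|^2\le\kappa\langle S,Z\rangle$ for all $Z$ and all $S\in\partial g(Z)$. Then the task of solving (2), on all hypergraphs and inputs, has $\Gamma_0\le\sqrt\kappa/2$.

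For the clique-expansion potential $g(Z)=\frac\kappa2\sum_i\|z_i-\bar z\|^2$, where $\bar z$ is the mean, and any fixed $0<\epsilon\le0.003$,
$$T^R_\epsilon=\Theta(\sqrt\kappa),\qquad T^A_\epsilon=\Theta(\kappa)\qquad\text{as }\kappa\to\infty .$$

The hypothesis holds for $g=\nu^2/2$ whenever $\nu$ is invariant, nonnegative, convex, positively homogeneous and $\sqrt\kappa$-Lipschitz. It therefore covers nonsmooth potentials such as squared total variation. The lower bound shows that no averaging network, at any width, attains the $\sqrt\kappa$ rate of momentum methods.

### 4.2 Encoding a Neighborhood

Depth can be necessary even when no information travels far. Take a star with $D\ge4$ leaves, each joined to the center by a two-node hyperedge. For each $D$-element set $A\subset\{1,\dots,4D\}$, give the leaves the one-hot attributes $\mathbf e_i$, $i\in A$, and give the center the attribute $0$. The target is $y_A=D^{-1/2}\sum_{i\in A}\mathbf e_i$ at the center and $0$ at the leaves.

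One layer with a $\sqrt D$-Lipschitz hyperedge map computes this target. The target itself is nonexpansive, since $\|Y_A-Y_{A'}\|^2=|A\triangle A'|\le\|X_A-X_{A'}\|^2$ for any placement of the attributes.

**Proposition 9.** This task has $\sqrt D/50\le\Gamma_\epsilon\le\sqrt D/2$ for $0\le\epsilon\le1/2$. Hence $T^R_\epsilon=\Theta(\sqrt D)$ and $T^A_\epsilon=\Theta(D)$ for any fixed $0<\epsilon\le1/2$.

The task is an analogue of quantum index erasure (Ambainis et al., 2011).

## 5 Conclusion

For nonexpansive hyperedge operators that fix the origin, the three designs suggested by hypergraph diffusion are governed by one quantity. At fixed accuracy, an implicit model with large latent energy $\Gamma$ corresponds to about $\Gamma$ ADMM-type layers, or about $\Gamma^2$ GD-type layers. Two questions remain open here: whether the factor $T$ in width can be reduced, and what the best dependence on $\delta$ is in items 1 and 2 of Corollary 2.

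## A Deferred Proofs

We first record the property of a network that the simulations use. Drive one hyperedge with two arbitrary input sequences. Then
$$\|z_t\|^2+\|k_t\|^2\le\|s_{t-1}\|^2+\|k_{t-1}\|^2,\qquad k_0=0 .$$
For $0<\lambda\le1$ we have $\sum_t\lambda^{t-1}(\|k_{t-1}\|^2-\|k_t\|^2)\le0$. Hence, for any $s_T$,
$$\sum_{t=1}^T\lambda^{t-1}\big(\|z_t\|^2-\lambda\|s_t\|^2\big)\le\|s_0\|^2-\lambda^T\|s_T\|^2 . \tag{6}$$

For the true run (1), we write $H_t^*=PZ_t$ and $U_t^*=Z_t-H_t^*$. Then $S_t=H_t^*$ in an averaging network and $S_t=H_t^*-U_t^*$ in a reflecting one. In both cases $\|S_t\|\le\|X\|$, and the output is $H_T^*$.

### A.1 Proof of Lemma 5

For $m=N-1,\dots,0$, consider the hyperedge map
$$\big(\sqrt{1-\lambda^{m+1}}\,X,\ \sqrt{\lambda^{m+1}}\,B\big)\longmapsto\big(\sqrt{1-\lambda^{m}}\,X,\ \sqrt{\lambda^{m}}\,\Phi(X,B)\big).$$
It is nonexpansive by (3), so it is an operator. Use these maps in this order. Precompose the first with $X\mapsto(\sqrt{1-\lambda^N}X,0)$, and drop the zero block from the last. Since $MX=X$ and $PM=P$, the resulting network outputs $PB^N$.

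Summing (3) over hyperedges shows that $B\mapsto M\Phi(X,B)$ is a $\sqrt\lambda$-contraction. Comparing its fixed point with the zero input gives $\|B^*\|^2\le\lambda\|B^*\|^2+(1-\lambda)\|X\|^2$. Thus $\|B^*\|\le\|X\|$, and the error bound follows. ∎

### A.2 Proof of Theorem 1

In each part, let $\Phi$ be steps 1 and 2 of the algorithm. It is equivariant and fixes $0$. We verify (3) in a weighted norm, which becomes the Euclidean norm after rescaling channels.

**(a)** In Algorithm 1, use
$$\|B\|_*^2=\sum_{t=1}^Ta^{t-1}\|Q_t\|^2+a^T\|Y\|^2 .$$
Step 1 ensures that $H_t+U_t=Z_t$ and $\alpha H_t-U_t=Q_t$. By (4), and by (6) with $\lambda=a$ and $s_t=h_t$,
$$\sum_ta^{t-1}\big(\|q_t'\|^2-r\|q_t\|^2\big)=(1-r)\sum_ta^{t-1}\big(\|z_t\|^2-a\|h_t\|^2\big)\le(1-r)\big(\|x\|^2-a^T\|h_T\|^2\big).$$
By convexity, $\|y'\|^2-r\|y\|^2\le(1-r)\|h_T\|^2$. Multiplying this by $a^T$ and adding gives (3) with $\lambda=r$.

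Now take the state $Q_t=\alpha H_t^*-U_t^*$, $Y=H_T^*$. By induction on $t$, step 1 computes $H_t=H_t^*$ and $U_t=U_t^*$. Since $R(\alpha H_t^*+U_t^*)=\alpha H_t^*-U_t^*$ and $RH_T^*=H_T^*$, this state is the fixed point.

Apply Lemma 5 with $M=R$, and output only the last block, which after rescaling is $a^{T/2}Y$. The output is within $r^{N/2}\|X\|$ of $a^{T/2}\mathcal A(X)$, as claimed.

**(b)** In Algorithm 2, use
$$\|B\|_*^2=(1-r)\sum_{t=1}^Tr^{t-1}\|H_t\|^2+r^T\|Y\|^2 .$$
Replacing $u$ by $\alpha u$ in (4) gives
$$(1-r)\big(\|h+\alpha u\|^2-a\|h\|^2\big)=(1-a)\big(\|h+u\|^2-r\|h-u\|^2\big).$$
Together with (6) for $\lambda=r$, this yields
$$(1-r)\sum_tr^{t-1}\big(\|h_t'\|^2-a\|h_t\|^2\big)=(1-a)\sum_tr^{t-1}\big(\|z_t\|^2-r\|s_t\|^2\big)\le(1-a)\big(\|x\|^2-r^T\|s_T\|^2\big).$$
Also $\|y'\|^2-a\|y\|^2\le(1-a)\|s_T\|^2$. So (3) holds with $\lambda=a$.

At the state $H_t=H_t^*$, $Y=H_T^*$, step 1 reproduces the true run. This state is the fixed point because $PU_t^*=0$ and $PS_T=H_T^*$. Lemma 5 with $M=P$ gives an output within $a^{N/2}\|X\|$ of $r^{T/2}\mathcal R(X)$.

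In both parts the network carries $X$ and $T+1$ further blocks, which gives the width bound. ∎

### A.3 Proofs of Corollary 2, Proposition 3 and Corollary 4

**Corollary 2.** We use $\ln\cosh\vartheta\le\vartheta^2/2$, and $\ln\cosh\vartheta\ge\vartheta^2/3$ for $\vartheta\le1$. Every network output has norm at most $\|X\|$.

In item 1, the relative error is at most $T\vartheta^2/2+e^{-\vartheta N}$. Take $\vartheta=\sqrt{\delta/T}$. In item 2, it is at most $T\vartheta+e^{-N\vartheta^2/3}$. Take $\vartheta=\delta/(2T)$. For item 3, take $\vartheta=N/T$, which gives
$$\|(\cosh\vartheta)^T\mathcal R(X)-\mathcal A(X)\|\le e^{-N^2/(2T)}\|X\| . \tag{7}$$
This proves the corollary. ∎

**Proposition 3.** Take a cycle of length greater than $2T+1$. Let every operator swap the two entries of an edge, and let $X$ be the indicator of node $0$. Then $\mathcal A(X)_j=\Pr[\xi=j]$, where $\xi$ is a sum of $T$ independent uniform signs.

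A network of depth $j-1$ outputs $0$ at node $j$. Hence $\lambda^T\Pr[\xi=j]\le Ce^{-\vartheta(j-1)}$ for $2\le j\le T$. Therefore
$$(\cosh\vartheta)^T=\mathbb E\,e^{\vartheta\xi}\le e^\vartheta+CTe^\vartheta\lambda^{-T}.$$
Take $T$-th roots and let $T\to\infty$. Since $\cosh\vartheta>1$, we get $\cosh\vartheta\le1/\lambda$. ∎

**Corollary 4.** We may assume all $L_t>0$. The proof of Theorem 1 preserves equivariance and the sharing of maps between hyperedges, but its estimates use neither. So (7) also holds when every hyperedge has its own 1-Lipschitz maps that fix $0$.

Subtract the run on $X'$ from the run on $X$, and divide layer $t$ by $L_1\cdots L_t$. The result is a run of this more general kind, with input $X-X'$. Its depth-$N$ simulator outputs $0$ at distance greater than $N$ from $F$. Now apply (7). ∎

### A.4 Proof of Theorem 6

**From a reflecting network to an equilibrium.** Let the latent input be $Q=(S_1,\dots,S_{T-1},S_T/\sqrt2)$. Put $S_0=X$ and $Z_t=\Psi_t(S_0,\dots,S_{t-1})$. The model returns
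$$\hat Y=\tfrac12(Z_T+S_T),\qquad Q'=(Z_1,\dots,Z_{T-1},Z_T/\sqrt2).$$
By convexity and (6) with $\lambda=1$,
$$\|\hat y\|^2+\|q'\|^2\le\sum_{t=1}^T\|z_t\|^2+\tfrac12\|s_T\|^2\le\|x\|^2+\|q\|^2 .$$
The true run is an equilibrium with output $PZ_T$ and $\|Q\|^2\le T\|X\|^2$. Thus $\Gamma_\epsilon\le T_\epsilon^R$.

**From an averaging network to an equilibrium.** Put $\alpha=T^{-1/2}$. Given $X$ and $Q=(Q_t)_t$, set $H_0=X$ and solve, for $t=1,\dots,T$,
$$H_t+U_t=\Psi_t(H_0,\dots,H_{t-1}),\qquad\alpha H_t-U_t=\sqrt{2\alpha}\,Q_t .$$
Return $\hat Y=H_T$ and $Q_t'=(\alpha H_t+U_t)/\sqrt{2\alpha}$. Then
$$\|q_t'\|^2-\|q_t\|^2=2\langle h_t,u_t\rangle\le\|h_t+u_t\|^2-\|h_t\|^2 ,$$
so (6) with $\lambda=1$ shows that this map is an operator.

The signal $Q_t=(\alpha H_t^*-U_t^*)/\sqrt{2\alpha}$ is an equilibrium with output $H_T^*$. Apply (6) against the zero run and sum over hyperedges. Since $H_t^*\perp U_t^*$, this gives $\sum_t\|U_t^*\|^2\le\|X\|^2$. Hence
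$$\|Q\|^2\le\frac{\alpha^2T+1}{2\alpha}\|X\|^2=\sqrt T\,\|X\|^2 ,$$
and $\Gamma_\epsilon^2\le T_\epsilon^A$.

**From an equilibrium to networks.** Let $\psi$ be an implicit model, and let $0<\beta\le1$. We define a hyperedge map $\psi^\beta(X,B)=(Y,B')$ by the equations
$$(Y,Q')=\psi(X,Q),\qquad 2\sqrt\beta\,B=(1+\beta)Q+(1-\beta)Q',\qquad 2\sqrt\beta\,B'=(1-\beta)Q+(1+\beta)Q' .$$
The first two determine $Q$ uniquely by the contraction principle, because $(1-\beta)/(1+\beta)<1$. Expanding squares gives $\|b\|^2-\|b'\|^2=\|q\|^2-\|q'\|^2$. So $\psi^\beta$ is an operator, and $\psi^1=\psi$.

Starting from $B^0=0$, iterate
$$(Y^n,\tilde B^n)=\psi^\beta(X,B^{n-1}),\qquad B^n=M\tilde B^n .$$
The map $X\mapsto\frac1N\sum_{n=1}^NPY^n$ is a network of depth $N$. Indeed, after $n$ layers it stores
$$\Big(\sqrt{\tfrac{N-n}N}\,X,\ \tfrac1{\sqrt N}B^n,\ \sqrt{\tfrac nN}\,\bar Y^n\Big),\qquad\bar Y^n=M\,\frac{(n-1)\bar Y^{n-1}+Y^n}{n}.$$
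Each hyperedge step is nonexpansive, because $\psi^\beta$ is and
$$\tfrac1n\|(n-1)\bar y+y\|^2\le(n-1)\|\bar y\|^2+\|y\|^2 .$$
Since $PM=P$, the output $P\bar Y^N$ is the stated average.

Let $Q$ be an equilibrium of $\psi$ with output $\hat Y$. For $M=R$ and $\beta=1$,
$$\|Y^n-\hat Y\|^2+\|B^n-Q\|^2\le\|B^{n-1}-Q\|^2 .$$
Summing over $n$ and using convexity, the squared distance from the network output to $\hat Y$ is at most $\|Q\|^2/N$.

For $M=P$, write $Q=H+U$ with $H=PQ$, and put $B^\circ=H/\sqrt\beta$. Then
$$\psi^\beta(X,B^\circ+\sqrt\beta\,U)=(\hat Y,B^\circ-\sqrt\beta\,U).$$
The node signal $B^{n-1}-B^\circ$ is orthogonal to $U$, and $PU=0$. Hence
$$\|Y^n-\hat Y\|^2+\|B^n-B^\circ\|^2\le\|B^{n-1}-B^\circ\|^2+\beta\|U\|^2 .$$
The squared distance to $\hat Y$ is therefore at most $\|H\|^2/(\beta N)+\beta\|U\|^2$. For $\beta=N^{-1/2}$ this equals $\|Q\|^2/\sqrt N$.

Finally, suppose $\Gamma_\epsilon<\infty$. In the reflecting case, take $N=\lfloor\Gamma_\epsilon/\delta^2\rfloor+1$ and $\gamma=\delta^2N$. In the averaging case, take $N=\lfloor\Gamma_\epsilon^2/\delta^4\rfloor+1$ and $\gamma=\delta^2\sqrt N$. In both cases $\gamma>\Gamma_\epsilon$, so a model with energy bound $\gamma$ exists. The resulting network has error at most $\epsilon+\delta$. ∎

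### A.5 Proof of Theorem 7

For two listings of equal length, write $\Delta Q=Q_\ell-Q_{\ell'}$.

**Lemma 10.** Assign to every triple of a task a signal $Q$, with a common number of channels. An implicit model satisfying $\psi(X,Q)=(Y,RQ)$ on all triples exists if and only if all pairs of listings of equal length satisfy
$$\|\Delta Y\|^2-\|\Delta X\|^2\le\|\Delta Q\|^2-\|\Delta(RQ)\|^2 . \tag{8}$$
The right side equals $4\langle\Delta(PQ),\Delta(Q-PQ)\rangle$.

*Proof.* Necessity follows from Definition 2. Conversely, for each length $k$, (8) says that $(X_\ell,Q_\ell)\mapsto(Y_\ell,(RQ)_\ell)$ is well defined and 1-Lipschitz on its domain. By Kirszbraun's theorem (1934), a 1-Lipschitz map from a subset of one Euclidean space to another extends to a 1-Lipschitz map $\tilde\psi$ on the whole space.

Let $\psi$ be the average of $\sigma^{-1}\circ\tilde\psi\circ\sigma$ over all permutations $\sigma$ of the $k$ entries. It is equivariant and 1-Lipschitz. It keeps the prescribed values because the set of listings is closed under permutation. The null listing gives $\psi(0)=0$. ∎

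Suppose $Q$ satisfies (8) and $\|Q_j\|^2\le\gamma\|X_j\|^2$ for all $j$. Let $(L,\Pi)$ be feasible in (5). Summing (8) with the weights of $L$ gives
$$\langle Y,LY\rangle-\langle X,LX\rangle\le\langle Q,(L-RLR)Q\rangle\le\sum_j\pi_j\|Q_j\|^2\le\gamma . \tag{9}$$
So the supremum in (5) is at most $\Gamma_0$. It is nonnegative because $L=0$ is feasible.

Now let $0<c<\Gamma_0$. The right side of (8) is linear in the Gram matrix $W$ of the vectors $q_{v,e}$, and every $W\succeq0$ is such a Gram matrix. Let $\mathrm{tr}_j$ denote the trace over the incidences of $\mathcal G_j$. The set
$$\mathcal K=\{W\succeq0:\ \mathrm{tr}_jW\le c\|X_j\|^2\text{ for all }j\}$$
is compact and convex. By Lemma 10, no point of $\mathcal K$ satisfies all the inequalities (8). Strictly separating the set of slack vectors from the nonnegative orthant gives weights $w\ge0$ whose Laplacian satisfies
$$\langle Y,LY\rangle-\langle X,LX\rangle>\max_{W\in\mathcal K}\mathrm{tr}\big((L-RLR)W\big).$$

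A small multiple of $I$ is strictly feasible for $\mathcal K$. By semidefinite duality, the maximum equals the minimum of $c\sum_j\pi_j\|X_j\|^2$ over $\pi\ge0$ with $\Pi\succeq L-RLR$. Take a minimizer, and increase it slightly so that it is positive and the strict inequality persists. Divide $w$ and $\pi$ by $\sum_j\pi_j\|X_j\|^2$. This gives a feasible pair in (5) with value greater than $c$, which proves (5).

The statement for $\epsilon>0$ follows from Definition 5. ∎

### A.6 Proof of Proposition 8

**Upper bound.** Let $H$ solve (2). There is a signal $S$ with $S_e\in\partial g(H_e)$ and $PS=X-H$. Put $U=(I-P)S=S+H-X$. We have
$$0\le\|S\|^2\le\kappa\langle S,H\rangle=\kappa\langle X-H,H\rangle\le\kappa\|X\|^2/4 .$$
Hence $\|H\|\le\|X\|$ and $\|U\|^2\le\kappa\|X\|^2/4$.

The hypothesis gives $\partial g(0)=\{0\}$. Convexity and invariance of $g$ then give $\langle\Delta H,\Delta S\rangle\ge0$ for every pair of listings. Set $Q=\tau H+U/(2\tau)$ with $\tau^2=\sqrt\kappa/4$. The right side of (8) is
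$$2\langle\Delta H,\Delta U\rangle\ge2\langle\Delta H,\Delta H-\Delta X\rangle\ge\|\Delta H\|^2-\|\Delta X\|^2 .$$
Also $\|Q\|^2\le\frac12\sqrt\kappa\,\|X\|^2$. Lemma 10 gives $\Gamma_0\le\sqrt\kappa/2$, and Theorem 6 gives the upper bounds on depth.

**Lower bound.** On a cycle, the optimality condition for the clique-expansion potential is
$$h_v+\tfrac\kappa4(2h_v-h_{v-1}-h_{v+1})=x_v .$$
Its Green function is the periodization of $\frac{1-\mu}{1+\mu}\mu^{|v|}$, where $\mu=\frac{\sqrt{1+\kappa}-1}{\sqrt{1+\kappa}+1}$.

Let $m=\lceil\sqrt\kappa\rceil$, take a cycle of length $4m$, and let $X$ be the indicator of $\{1-m,\dots,0\}$ in one channel. Each of the $m$ nodes with $m<v\le2m$ is at distance greater than $m$ from this set, and it satisfies
$$h_v\ge\tfrac12\mu^{2m}(1-\mu^m).$$
As $\kappa\to\infty$, we have $\mu^m\to e^{-2}$, so this bound eventually exceeds $0.007$.

A network of depth at most $m$ outputs $0$ at these nodes, so $T^R_{0.006}\ge m+1$. Theorem 6 with $\epsilon=\delta=0.003$ gives $\Gamma_{0.003}\ge0.003^2\,m$. The lower bounds on both depths follow from the same theorem. ∎

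### A.7 Proof of Proposition 9

**Upper bound.** Set $Q=0$ on leaf incidences. On the center incidence of the edge with leaf attribute $\mathbf e_i$, set
$$q=\tau y_A+\frac{y_A-\sqrt D\,\mathbf e_i}{4\tau},\qquad\tau^2=\frac{\sqrt{D-1}}4 .$$
The second term has mean zero over $i\in A$, and $\|y_A-\sqrt D\,\mathbf e_i\|^2=D-1$. Hence $\|Q\|^2=\frac12\sqrt{D-1}\,\|X\|^2$.

Take edges $(A,i)$ and $(A',i')$, listed in the same order. Then (8) reduces to
$$\sqrt D\,\langle y_A-y_{A'},\mathbf e_i-\mathbf e_{i'}\rangle\le\|\mathbf e_i-\mathbf e_{i'}\|^2 .$$
The left side is $\mathbf 1[i'\notin A]+\mathbf 1[i\notin A']$, so the inequality holds. Against the null listing, both sides of (8) are zero. For listings in opposite orders, each signal occupies different positions in the two tuples, so (8) is the sum of two comparisons with the null listing. Lemma 10 gives $\Gamma_0\le\sqrt D/2$.

**Lower bound.** Group all edges of all triples by their leaf attribute. Let $E$ average a signal within each group, separately on center and leaf incidences. Then $L=I-E$ is an orthogonal projection and a matching Laplacian, and $LX=0$.

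On center incidences, let $J$ be the global average. The mean of $D$ samples drawn without replacement has at most $1/D$ times the variance of one sample. This says that $\|PE-J\|\le D^{-1/2}$ on center incidences. There we have $J(I-P)=0$, so
$$\|L-RLR\|=2\|PE-EP\|=2\|PE(I-P)\|\le2D^{-1/2}.$$
On leaf incidences $R=I$, so $L-RLR=0$.

The target is supported on center incidences and satisfies $PY=Y$ and $\|JY\|^2=\frac14\|Y\|^2$. Therefore
$$\|EY\|^2=\|JY\|^2+\|(EP-J)Y\|^2\le\Big(\frac14+\frac1D\Big)\|Y\|^2\le\frac12\|Y\|^2 .$$
Since $\|Y\|=\|X\|$, any output $\hat Y$ with error at most $1/2$ has $\|L\hat Y\|\ge(2^{-1/2}-\frac12)\|X\|$.

Apply the first inequality of (9) to $\hat Y$ and to equilibria with energy bound $\gamma$. It gives
$$\big(2^{-1/2}-\tfrac12\big)^2\le2\gamma/\sqrt D ,$$
so $\gamma\ge\sqrt D/50$. Theorem 6 gives the bounds on depth. ∎
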